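# Sharp delay-rate thresholds for a class of stochastic delayed Lotka–Volterra models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lotka–Volterra systems whose delayed interactions form negative feedback rings of gain less than one, with noise proportional to the deviation from the equilibrium. Without noise, the equilibrium is locally stable for all bounded delays. With noise, the rate at which the delays vary matters, and we compute its effect exactly. Under a sparsity assumption on the noise matrix, an explicit spectral radius decides, unless it equals one, whether the linearization is mean square stable for all bounded delays with $\dot\tau_i\le d_i<1$. For the delayed logistic equation the threshold is an infinite product. For two species coupled through noises of sufficiently unequal intensities, the same product separates almost sure global stability of the nonlinear system from extinction with positive probability.

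## 1. Introduction

The stability of Lotka–Volterra models with delays and environmental noise has a large literature (see e.g. [1]–[5]). Kiss and Gyurkovics [1] gave a linear matrix inequality (LMI) that ensures almost sure global asymptotic stability under time-varying delays. They noted that, without distributed delays, their LMI ignores the size of the delays but fails when the bound on the delay derivatives is too large. We ask whether this sensitivity belongs to the populations or only to the Lyapunov–Krasovskii functional, and what the true threshold is.

Consider the following case of their model:

$$
du_i=u_i(t)\Big\{\big[\rho_i-a_iu_i(t)-b_iu_{\nu(i)}(t-\tau_i(t))\big]dt+\sum_{j=1}^n\sigma_{ij}(u_j(t)-u_j^*)\,dw_i\Big\},\quad i=1,\dots,n. \tag{1}
$$

Here the $w_i$ are independent Brownian motions and $u^*$ is a positive equilibrium. The map $\nu$ is a permutation, and we call its cycles *rings*. We choose units so that $u^*=(1,\dots,1)^T$, and assume:

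**(A1)** All $a_i>0$, and the product of the numbers $-b_i/a_i$ along each ring lies in $(-1,0]$.

**(A2)** Each row of $\sigma$ has at most one nonzero entry among the columns belonging to any one ring.

The class includes the delayed logistic equation, predator–prey pairs and cyclic competition of an odd number of species. The noise may be, for example, diagonal or of the cross type used in [4] and [1, Example 2].

Fix $d_i\in[0,1)$. Differentiable delays on $\mathbf R$ are called *admissible* if, for some finite $\bar\tau$,

$$
0<\tau_i(t)\le\bar\tau,\qquad \dot\tau_i(t)\le d_i. \tag{2}
$$

The size $\bar\tau$ is not restricted. Put $q_i=1-d_i$ and $g_i(t)=t-\tau_i(t)$, so that $\dot g_i\ge q_i$. With $x=u-u^*$, system (1) becomes

$$
dx_i=(1+x_i)\{(Lx)_i\,dt+(\sigma x)_i\,dw_i\},\qquad (Lx)_i(t)=-a_ix_i(t)-b_ix_{\nu(i)}(g_i(t)), \tag{3}
$$

and its linearization is

$$
dx_i=(Lx)_i\,dt+(\sigma x)_i\,dw_i. \tag{4}
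$$

Without noise, the numbers $d_i$ play no role. By (A1) there are $\lambda_i>0$ and $\gamma_0>0$ with $|b_i|\lambda_{\nu(i)}e^{\gamma_0\bar\tau}<(a_i-\gamma_0)\lambda_i$. For $\dot x=Lx$, the bounds $|x_i(t)|<C\lambda_ie^{-\gamma_0t}$ therefore cannot fail for a first time. So all solutions decay exponentially, and the fundamental matrix $r$, with $r(t,s)=0$ for $t<s$, satisfies

$$
|r(t,s)|\le Ce^{-\gamma_0(t-s)}. \tag{5}
$$

The constants depend on the delays only through $\bar\tau$.

*Our goals are*

- *to find the noise threshold for mean square stability of (4) under all admissible delays;*
- *to show that this threshold also governs almost sure global stability in a family of nonlinear systems (1).*

For time-varying delays, functionals [1], [3] and Razumikhin arguments [5] give sufficient conditions. So do the comparison arguments of [9] for the pantograph delay $g(t)=qt$. Exact mean square criteria are known for autonomous equations [6], [7], and our scalar threshold for constant delays follows from [6] and the variance formula of [8]. The persistence and extinction theory of [10] also concerns autonomous equations. We know of no earlier exact noise threshold for a class of delays with a positive rate bound.

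We use several existing ideas: the second moment Volterra equation of [6], the Markov chain interpretation of pantograph equations [11], variation diminishing [12], and the dispersive order [13]. The passage from local to global behaviour through invasion rates and accessibility is in the spirit of [10], [15].

## 2. Main results

We first define the matrix that enters the criterion. Fix $i$, and for $k\ge0$ put

$$
i_k=\nu^k(i),\qquad Q_k=\prod_{l<k}q_{i_l},\qquad c_k=\frac1{a_{i_k}}\prod_{l<k}\frac{-b_{i_l}}{a_{i_l}}.
$$

Define

$$
H_{ij}=\sum_{k\ge0:\ i_k=j}\frac{\prod_{l<k}b_{i_l}^2}{2\pi}\int_{\mathbf R}\prod_{l=0}^k\frac{1}{a_{i_l}^2+(Q_k/Q_l)^2\omega^2}\,d\omega. \tag{6}
$$

Let $X_k$ be independent exponential variables with rates $a_{i_k}$. Put $Y_0=X_0$ and $Y_{k+1}=q_{i_k}Y_k+X_{k+1}$, and let $f_k$ be the density of $Y_k$. By Plancherel's theorem, the $k$th term of (6) equals $c_k^2\|f_k\|_2^2$. The series converges because $f_k\le a_{i_k}$ and $c_k$ decays geometrically.

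For $0<\beta<1$ and $0<q<1$, let

$$
\Theta(\beta,q)=\prod_{m=0}^\infty\frac{1-\beta^2q^{2m}}{1-\beta^2q^{2m+1}}=\exp\Big(-\sum_{m=1}^\infty\frac{\beta^{2m}}{m(1+q^m)}\Big). \tag{7}
$$

The second expression also defines $\Theta(\beta,1)$. It shows that $\Theta$ increases strictly with $q$, from $1-\beta^2$ to $\sqrt{1-\beta^2}$.

Our first result identifies $H_{ij}$ as the worst-case variance of species $i$ when unit white noise forces the $j$th equation of $\dot x=Lx$.

**Theorem 1.** *Assume (A1). The supremum of $\int r_{ij}(t,s)^2ds$ over all $t$ and all admissible delays equals $H_{ij}$. If $a_l=a$, $|b_l|=\beta a>0$ and $q_l=q$ along the ring of $i$, then*

$$
\sum_jH_{ij}=\frac1{2a\,\Theta(\beta,q)}. \tag{8}
$$

**Proof.** *Step 1: expansion.* Fix $i$ and $t$. Put

$$
S_0=t-X_0,\qquad S_{k+1}=g_{i_k}(S_k)-X_{k+1},
$$

and let $p_k$ be the density of $S_k$. Then $p_0(s)=a_ie^{-a_i(t-s)}\mathbf 1_{s<t}$ and $p_{k+1}=T_kp_k$, where

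$$
(T_kf)(s)=ae^{as}\int_{g(y)>s}e^{-ag(y)}f(y)\,dy,\qquad a=a_{i_{k+1}},\quad g=g_{i_k}. \tag{9}
$$

In particular $p_k\le a_{i_k}$.

Let $F$ be continuous with compact support. The solution of $\dot x=Lx+F$ that vanishes in the far past is bounded and satisfies

$$
x_i(t)=a_i^{-1}\mathbb E\big[F_i(S_0)-b_ix_{\nu(i)}(g_i(S_0))\big].
$$

Iteration gives $x_i(t)=\sum_kc_k\mathbb EF_{i_k}(S_k)$. Comparing this with $x(t)=\int r(t,s)F(s)ds$, we get

$$
r_{ij}(t,s)=\sum_{k:\ i_k=j}c_kp_k(s)\quad\text{for a.e. }s. \tag{10}
$$

*Step 2: overlaps in (10) do not increase the variance.* Let the ring of $i$ have length $\ell$, and let $-B$ be its product in (A1). Then $c_{k+\ell}=-Bc_k$ and $T_{k+\ell}=T_k$. Hence $D_k=p_k-Bp_{k+\ell}$ satisfies $D_{k+1}=T_kD_k$.

We claim that there are $t\ge\theta_0\ge\theta_1\ge\dots\ge-\infty$ such that $D_k\le0$ to the left of $\theta_k$ and $D_k\ge0$ to the right of it. With $G=g_{i_{\ell-1}}(S_{\ell-1})<t$, the ratio

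$$
p_\ell(s)/p_0(s)=\mathbb E\big[e^{a_i(t-G)};\,G>s\big],\qquad s<t,
$$

is nonincreasing in $s$. This gives $\theta_0$. If the claim holds for $k$, then (9) shows that $e^{-as}D_{k+1}(s)$ is nonnegative for $s\ge g(\theta_k)$ and nondecreasing for $s\le g(\theta_k)$. This gives $\theta_{k+1}\le g(\theta_k)\le\theta_k$, with the convention $g(-\infty)=-\infty$.

Fix $s\notin\{\theta_0,\theta_1,\dots\}$, and let $A_0,A_1,\dots$ be the absolute values of the successive terms of (10). Their differences $A_m-A_{m+1}$ are the corresponding numbers $|c_k|D_k(s)$. So $(A_m)$ is first nondecreasing and then nonincreasing, and it tends to zero. If $A_M$ is its maximum, then

$$
|r_{ij}(t,s)|=\big|A_M-(A_{M-1}-A_{M-2}+\cdots)-(A_{M+1}-A_{M+2}+\cdots)\big|\le A_M,
$$

because both brackets lie in $[0,A_M]$. Consequently

$$
r_{ij}(t,s)^2\le\sum_{k:\ i_k=j}c_k^2p_k(s)^2\quad\text{for a.e. }s. \tag{11}
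$$

*Step 3: linearly growing delays maximize each term.* Write $X\preceq X'$ if every increment of the quantile function of $X$ is at most the corresponding increment for $X'$. By the theorem of Lewis and Thompson [13], this relation is preserved when an independent variable with a log-concave density is added to both sides.

We have $-Y_0\preceq S_0$. If $-Y_k\preceq S_k$, then $\dot g_{i_k}\ge q_{i_k}$ gives $-q_{i_k}Y_k\preceq g_{i_k}(S_k)$. Adding $-X_{k+1}$ gives $-Y_{k+1}\preceq S_{k+1}$. Thus $-Y_k\preceq S_k$ for all $k$.

Each of these variables has a density $f$ that is positive and continuous on an open half-line and zero elsewhere. Its quantile function $\xi$ therefore satisfies $\int f^2=\int_0^1dy/\xi'(y)$. Hence $\|p_k\|_2\le\|f_k\|_2$, and (11) yields $\int r_{ij}(t,s)^2ds\le H_{ij}$.

*Step 4: sharpness.* Fix $0<h<1/2$. Take a smooth $1$-periodic function $\psi$ with $|\psi|\le1/2$, $\psi'\le1$, and $\psi(y)=y$ on $[-h-\delta,h+\delta]$ for some $\delta>0$. The delays

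$$
\tau_i(t)=P+d_iP\,\psi(t/P) \tag{12}
$$

are admissible. Let $W_h=\{mP+y:\ m\in\mathbf Z,\ |y|\le hP\}$, and call $y$ the *offset* of $mP+y$.

For $t=mP+y\in W_h$, put $t_k=(m-k)P+Q_ky$. On the event $X_0+\dots+X_k\le\delta P$ we have $S_k=t_k-Y_k$. Hence $p_k-f_k(t_k-\cdot)\to0$ in $L^1$ as $P\to\infty$, uniformly in $t\in W_h$. The densities are bounded, so the same holds in $L^2$.

Since $t_k-t_{k+1}\ge P/2$, the product of any two different functions $f_k(t_k-\cdot)$ tends to zero in $L^1$. Using (10) and $\sum|c_k|<\infty$, we obtain

$$
\sup_{t\in W_h}\int\Big|r_{ij}(t,s)^2-\sum_{k:\ i_k=j}c_k^2f_k(t_k-s)^2\Big|\,ds\longrightarrow0\qquad(P\to\infty). \tag{13}
$$

This proves the first assertion.

*Step 5: the product.* Under the assumptions of (8), we have $\sum_jH_{ij}=J(\beta^2)/(2a)$, where

$$
J(z)=\sum_{k\ge0}J_kz^k,\qquad J_k=\frac1\pi\int_{\mathbf R}\prod_{l=0}^k\frac{1}{1+q^{2l}\omega^2}\,d\omega\le J_0=1.
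$$

These are finite versions of an integral of Ramanujan [14]. Multiply the integrand by $1-q^{2k}=(1+q^{2k}\omega^2)-q^{2k}(1+\omega^2)$, and rescale $\omega$ in the second integral. This gives $(1-q^{2k})J_k=(1-q^{2k-1})J_{k-1}$, that is,

$$
(1-z)J(z)=(1-qz)J(q^2z).
$$

Iteration proves (8) for $q<1$. The case $q=1$ follows by continuity. $\square$

We now turn to the stability criterion. Let $\Sigma=(\sigma_{ij}^2)$, and let $\Lambda$ be the spectral radius of $\Sigma H$. We write $\varphi$ for the initial function of $x$ at time $t_0\ge0$, and $\|\varphi\|$ for its supremum norm.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) Let $\Lambda<1$. For all admissible delays, the solutions of (4) satisfy*

$$
\mathbb E|x(t)|^2\le Ce^{-\gamma(t-t_0)}\|\varphi\|^2. \tag{14}
$$

*Moreover, if $\|\varphi\|<\delta\le\delta_0$, then with probability at least $1-C\|\varphi\|^2/\delta^2$ the solution of (3) stays in the ball $|x|<\delta$ and tends to zero. The positive constants $C,\gamma,\delta_0$ depend on the delays only through $\bar\tau$.*

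*(b) Let $\Lambda>1$. There are smooth periodic admissible delays, even with $|\dot\tau_i|\le d_i$, for which the solutions of (4) satisfy*

$$
\sup\{\mathbb E|x(t)|^2:\ t\ge t_0\ge0,\ \|\varphi\|\le1\}=\infty.
$$

**Proof.** (a) We may take $t_0=0$. To treat (3) and (4) together, consider

$$
dx_i=(1+\vartheta_i)\{(Lx)_i\,dt+(\sigma x)_i\,dw_i\}
$$

with progressively measurable $|\vartheta_i|\le\delta$. Variation of constants gives $x=\bar x+\zeta+\xi$, where $\bar x$ is the solution of $\dot x=Lx$ with initial function $\varphi$, and

$$
\zeta_j(t)=\sum_l\int_0^tr_{jl}(t,s)\vartheta_l(Lx)_l\,ds,\qquad
\xi_j(t)=\sum_l\int_0^tr_{jl}(t,s)(1+\vartheta_l)(\sigma x)_l\,dw_l .
$$

Components of $\xi$ in different rings are integrals against different Brownian motions, so they are uncorrelated. By (A2),

$$
\mathbb E(\sigma\xi)_l^2=\sum_j\sigma_{lj}^2\,\mathbb E\xi_j^2. \tag{15}
$$

Let $H^\eta=(H_{jl}+\eta)$, with $\eta>0$ so small that $(1+\eta)\Sigma H^\eta$ has spectral radius below one. By Theorem 1 and (5), for small $\gamma\in(0,\gamma_0)$ and small $\delta$,

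$$
(1+\delta)^2\int r_{jl}(t,s)^2e^{\gamma(t-s)}ds\le H^\eta_{jl}.
$$

For finite $T$, put

$$
N=\sup_{-\bar\tau\le t\le T}e^{\gamma t}\mathbb E|x(t)|^2,\qquad y_l=\sup_{0\le t\le T}e^{\gamma t}\mathbb E(\sigma x(t))_l^2.
$$

On $[0,T]$, Itô's isometry gives $e^{\gamma t}\mathbb E\xi_j^2\le(H^\eta y)_j$, and (5) gives $e^{\gamma t}\mathbb E|\bar x+\zeta|^2\le C(\|\varphi\|^2+\delta^2N)$. By (15) we have, componentwise,

$$
y\le(1+\eta)\Sigma H^\eta y+C(\|\varphi\|^2+\delta^2N)\mathbf 1,\qquad N\le C(|y|+\|\varphi\|^2+\delta^2N).
$$

Hence $N\le C(\|\varphi\|^2+\delta^2N)$, with $C$ independent of $T$ and of small $\delta$. This proves (14) for small $\delta$, and in particular for $\vartheta=0$.

Now take $\vartheta=x$ until $|x|$ first reaches $\delta$, and $\vartheta=0$ afterwards. By (14) and the inequalities of Minkowski and Doob, both integrals in the equation converge almost surely as $t\to\infty$, and $\mathbb E\sup_t|x(t)|^2\le C\|\varphi\|^2$. The limit of $x$ is zero by (14). Chebyshev's inequality gives the assertion about (3).

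(b) Choose a constant initial function $\varphi$, with $\|\varphi\|\le1$, such that $(\sigma\varphi)_l\ne0$ for every nonzero row $l$ of $\sigma$. For the solution of (4) started at $t_0$, put $y_l(t;t_0)=\mathbb E(\sigma x(t))_l^2$ if $t\ge t_0$, and $y_l(t;t_0)=0$ otherwise. Since $\zeta=0$ and $\bar x$ is deterministic, (15) gives $y\ge\mathcal Ky$, where

$$
(\mathcal Ky)_l(t)=\sum_{i,j}\sigma_{li}^2\int r_{ij}(t,s)^2y_j(s)\,ds.
$$

Truncate $H$ to

$$
\tilde H_{ij}=\sum_{k\le K,\ i_k=j}c_k^2\int_{1/K}^Kf_k^2,
$$

with $K$ so large that $M=\Sigma\tilde H$ has spectral radius above one. Let $M_0$ be the part of $M$ formed by the terms with $Q_k=1$.

We claim that there are delays as in the statement, a periodic set $W\ne\emptyset$, a nonzero vector $\mathbf e\ge0$, an integer $N$ and a number $T_0$ such that

$$
\mathcal K^N\big(\mathbf e\,\mathbf 1_{W\cap[t-T_0,\,t-1/K]}\big)(t)\ge2\mathbf e\qquad(t\in W). \tag{16}
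$$

Suppose first that $M_0$ has spectral radius at most one. Let $\mathbf e$ be a nonnegative Perron vector of $M$. The vectors $M_0^N\mathbf e$ grow at most polynomially and vanish off the support of $\mathbf e$. So we can fix $N$ with $(M^N-M_0^N)\mathbf e\ge3\mathbf e$.

Use (12) with $h=1/5$, which allows $|\psi'|\le1$, and put $W=W_{1/10}$. For $t\in W_{1/5}$, define $\tilde{\mathcal K}$ from $\mathcal K$ by replacing $r_{ij}^2$ with the sum in (13), restricted to $k\le K$ and $1/K\le t_k-s\le K$. For other $t$, let its kernel be zero.

Each step of $\tilde{\mathcal K}$ multiplies the offset by some $Q_k$ and then changes it by at most $K$. For large $P$, a chain of $N$ steps from $t\in W$ therefore stays in $W_{1/5}$. It ends in $[t-T_0,t-1/K]$, where $T_0=NK(2P+1)$. It also ends in $W$ if at least one step has $Q_k<1$, and such chains have total weight $M^N-M_0^N$. Thus (16) holds for $\tilde{\mathcal K}$ with $3\mathbf e$ on the right.

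By (13), $\mathcal Kf\ge\tilde{\mathcal K}f-o(1)\|f\|_\infty\mathbf 1$ for bounded $f\ge0$. Both operators are positive and bounded uniformly in $P$. This proves (16) for large $P$.

If $M_0$ has spectral radius above one, use the constant delays $\tau_i=P$. The terms forming $M_0$ are unchanged, and (13), with all $q_i$ replaced by $1$, holds for every $t$ by translation invariance. The same argument gives (16) with $W=\mathbf R$, a Perron vector $\mathbf e$ of $M_0$, and $N$ such that $M_0^N\mathbf e\ge3\mathbf e$.

Finally, $\bar y(t)=\int_0^{T_0+1}y(t;t_0)\,dt_0$ satisfies $\bar y\ge\mathcal K^N\bar y$. The vector $\mathbf e$ is supported on the nonzero rows of $\sigma$. By the choice of $\varphi$ and continuity, $\bar y\ge\delta\mathbf e$ on $[1,T_0+1]$ for some $\delta>0$. Applying (16) in time steps of length $1/K$ gives $\bar y\ge2^m\delta\mathbf e$ on $W\cap[mT_0+1,\infty)$ for every $m\ge1$. $\square$

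**Remark 1.** For the logistic equation with $0<b=\beta a<a$, the condition $\Lambda<1$ reads

$$
\sigma^2<2a\,\Theta(\beta,1-d). \tag{17}
$$

The part $V_1+V_2$ of the functional in [1], which handles the discrete delays, gives $1-\beta/\sqrt{1-d}$ in place of $\Theta$. Razumikhin's method with $V=x^2$ gives $1-\beta$. In contrast, $\Theta>1-\beta^2$ for every $d<1$. By Theorem 2(b), no method can raise the threshold in (17) while guaranteeing (14) for all admissible delays.

Mean square instability of a linearization need not affect typical paths of the nonlinear system. We next show that it does in the following model with cross noise:

$$
\begin{aligned}
du&=u\big\{[-a(u-1)-b(u(t-\tau(t))-1)]\,dt+\varepsilon(v-1)\,dw_1\big\},\\
dv&=v\big\{-\alpha(v-1)\,dt+\kappa\varepsilon^{-1}(u-1)\,dw_2\big\}.
\end{aligned}\tag{18}
$$

Here $0<b=\beta a<a$ and $\alpha,\kappa,\varepsilon>0$, and $\tau$ is admissible with rate bound $d=1-q$. The components are stochastic exponentials, and the drift of $u+v$ is at most $C(u+v)$. Hence positive continuous initial functions give global positive solutions.

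Assumptions (A1) and (A2) hold with $\nu=\mathrm{id}$. Writing $\Theta=\Theta(\beta,q)$, we have $H_{11}=1/(2a\Theta)$ and $\Lambda^2=\kappa^2/(4a\alpha\Theta)$.

From now on $x=u-1$, a subscript $g$ denotes evaluation at $t-\tau(t)$, and

$$
\langle\xi\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\xi(t)\,dt.
$$

Let $z$ solve $dz=(-az-bz_g)dt-dw_1$, with $z=0$ for $t\le0$, and put $Z=1+z^2+z_g^2$. The process $z$ is centred Gaussian, and $\mathbb Ez^2\le H_{11}$ by Theorem 1.

If $\tau$ is periodic, the time averages of $z^2$ and of each power $Z^p$ converge almost surely to $\langle z^2\rangle$ and $\langle Z^p\rangle$. To see this, extend $w_1$ to $\mathbf R$. By (5), $z$ differs from $-\int_{-\infty}^tr_{11}(t,s)dw_1(s)$ by a Gaussian process with exponentially decaying variance. The restrictions of this integral to successive periods form a stationary ergodic sequence, so Birkhoff's theorem applies.

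**Lemma 1.** *There are an integer $p$ and a constant $C$, depending only on $a,b,d$, with the following properties. Let $0<\varepsilon\le1$, and let $u>0$ solve the first equation of (18) with an arbitrary continuous adapted process $v\ge0$.*

*(i) If $\langle v^2\rangle\le\varepsilon^{2p}$, then $\langle(x/\varepsilon-z)^2\rangle\le C\varepsilon^2$.*

*(ii) If $v\le\varepsilon^p$ and $\tau$ is periodic, then $\limsup_{T\to\infty}\frac1T\int_0^T(x/\varepsilon-z)^2dt\le C\varepsilon^2$ almost surely.*

**Proof.** Since $b<a$, we can choose $\lambda\in(1,2]$, $\eta>0$ and an even $p\ge4$ such that

$$
2\mu:=ae^{-\eta}-be^{\eta}(\lambda+\lambda^{1-p}/q)>0.
$$

Put $\chi(s)=\eta\sin(s/\eta)$, $U=e^{\chi(\varepsilon z)}$ and $y=u/U-1$. Then $e^{-\eta}\le U\le e^\eta$ and $|U-1-\varepsilon z|\le C\varepsilon^2z^2$. Itô's formula gives

$$
dy=(1+y)\{[-aUy-bU_gy_g+\Delta]\,dt+\varsigma\,dw_1\},
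$$

where, with $\chi'$ and $\chi''$ evaluated at $\varepsilon z(t)$,

$$
\begin{aligned}
\varsigma&=\varepsilon(v-1+\chi'),\\
\Delta&=-a(U-1-\varepsilon\chi'z)-b(U_g-1-\varepsilon\chi'z_g)+\varepsilon^2\big[\chi'(v-1)+\tfrac12\chi'^2-\tfrac12\chi''\big].
\end{aligned}
$$

Since $|1-\chi'|\le C\varepsilon|z|$, we have

$$
|\Delta|\le C\varepsilon^2(Z+v),\qquad\varsigma^2\le C(\varepsilon^2v^2+\varepsilon^4Z). \tag{19}
$$

Let $F(s)=s^{p-1}$ on $[-1,2]$, continued along its tangent line for $s>2$. Put

$$
\Phi(s)=sF(s)\ge0,\qquad V(y)=\int_0^y\frac{F(s)}{1+s}\,ds\ge0.
$$

For $p=2$, $V$ would be the Volterra function used in [1]. For $s,s'>-1$ we have

$$
-F(s)s'\le\lambda\Phi(s)+\lambda^{1-p}\Phi(s'). \tag{20}
$$

This is clear unless $ss'<0$ and $|s'|>\lambda|s|$. In that case $|s|\le1$, so $\lambda|s|\le\min(|s'|,2)$ and $|F(s)|\le\lambda^{1-p}|F(s')|$.

We also have

$$
|F|\le C\min(\Phi^{1/2},\Phi^{1-1/p}),\qquad|(1+s)F'-F|\le C\min(1,\Phi^{1-2/p}).
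$$

By (19) and Young's inequality,

$$
F(y)\Delta+\tfrac12\varsigma^2[(1+y)F'(y)-F(y)]\le\mu\Phi(y)+C(\varepsilon^{2p}Z^p+v^2).
$$

Apply Itô's formula to $V(y)$. Using the last bound, (20), $V\ge0$ and $\int_0^T\Phi(y_g)dt\le q^{-1}\int_{-\bar\tau}^T\Phi(y)dt$, we obtain

$$
\mu\int_0^T\Phi(y)\,dt\le C_0+C\int_0^T(\varepsilon^{2p}Z^p+v^2)\,dt+\int_0^TF(y)\varsigma\,dw_1. \tag{21}
$$

Only $C_0$ depends on the initial function and on $\bar\tau$.

In case (i), localization and $\mathbb EZ^p\le C$ give $\langle\Phi(y)\rangle\le C\varepsilon^{2p}$.

In case (ii), $\varsigma$ is bounded, so the stochastic integral in (21) has quadratic variation at most $C\int_0^T\Phi(y)dt$. By the exponential martingale inequality, it is at most $\frac\mu2\int_0^T\Phi(y)dt$ plus a finite random constant. Hence the upper time average of $\Phi(y)$ is at most $C\varepsilon^{2p}$ almost surely.

Both assertions now follow from $y^2\le\varepsilon^4+\varepsilon^{4-2p}\Phi(y)$ and $|x-\varepsilon z|\le C(|y|+\varepsilon^2z^2)$. $\square$

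**Theorem 3.** *Fix $0<b<a$, $\alpha,\kappa>0$ and $d\in[0,1)$, and let $\Theta=\Theta(b/a,1-d)$.*

*(a) If $\kappa^2<4a\alpha\Theta$, there is $\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every admissible delay, of any size, the equilibrium $(1,1)$ of (18) is almost surely globally asymptotically stable. That is, it is stable in probability, and every positive solution converges to it almost surely.*

*(b) If $\kappa^2>4a\alpha\Theta$, there are a smooth periodic admissible delay and $\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$, some positive initial function gives $v(t)\to0$ with positive probability.*

**Proof.** (a) Stability in probability follows from Theorem 2(a). Below, a constant is called *uniform* if it depends only on the parameters of (18) and on $d,\bar\tau$.

*Step 1: averages.* The drifts of $u$ and $v$ are at most $C-u$ and $C-v$. Hence $\limsup\mathbb Eu(t)$ and $\limsup\mathbb Ev(t)$ have uniform bounds. The equation for $u$ also gives $\mathbb E\int_0^Tu^2dt<\infty$. Itô's formula for $v$, $\sqrt v$ and $\ln v$, with localization in the first two cases, yields

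$$
\langle v^2\rangle\le\langle v\rangle,\qquad
\frac{\kappa^2}{\varepsilon^2}\langle\sqrt v\,x^2\rangle\le4\alpha\langle\sqrt v\rangle,\qquad
\alpha\le\alpha\langle v\rangle+\frac{\kappa^2}{2\varepsilon^2}\langle x^2\rangle. \tag{22}
$$

Suppose that $\langle v^2\rangle\le\varepsilon^{2p}$. Lemma 1(i) and the last inequality then give

$$
\alpha\le\alpha\varepsilon^p+\tfrac12\kappa^2\big(\sqrt{H_{11}}+C\varepsilon\big)^2.
$$

Since $\kappa^2H_{11}<2\alpha$, this is false for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of the delay. Thus $\langle v^2\rangle>\varepsilon^{2p}$.

Hölder's inequality $\langle v\rangle\le\langle\sqrt v\rangle^{2/3}\langle v^2\rangle^{1/3}$ and (22) now give $\langle\sqrt v\rangle\ge\langle v\rangle>\varepsilon^{2p}$. We also require $32\alpha\varepsilon_0^2\le\kappa^2$. The middle inequality of (22) then gives $\langle\sqrt v\,\mathbf 1_{u<1/2}\rangle\le\frac12\langle\sqrt v\rangle$, and so

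$$
\langle\sqrt v\,\mathbf 1_{u\ge1/2}\rangle\ge\tfrac12\varepsilon^{2p}. \tag{23}
$$

*Step 2: return to a bounded set.* For $R\ge2$, let

$$
G_t=\Big\{u(t)\ge\tfrac12,\quad\max_{[t-\bar\tau,t]}u\le R,\quad R^{-1}\le v(t)\le R\Big\}.
$$

Since $e^{-(a+b)t}u(t)$ is a nonnegative supermartingale, $\limsup_t\mathbb P(\max_{[t-\bar\tau,t]}u>R)\le C/R$ with a uniform $C$. From (23) and the Cauchy–Schwarz inequality,

$$
\tfrac12\varepsilon^{2p}\le\sqrt R\,\langle\mathbf 1_G\rangle+CR^{-1/2}.
$$

Fix a large uniform $R$. For every initial function there is then a time $t$ at which $\mathbb P(G_t)$ exceeds a uniform positive constant.

*Step 3: approach to the equilibrium.* Start from a state in $G_t$, shift $t$ to zero, and first omit the noise. Then $u\le R$ and $\frac d{dt}\ln u\ge-(a+b)R$. Moreover,

$$
u_g\ge1-\theta\ \Rightarrow\ \dot u\le au(1+\beta\theta-u),\qquad
u_g\le1+\theta\ \Rightarrow\ \dot u\ge au(1-\beta\theta-u).
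$$

Apply these logistic comparisons alternately, starting with the first one and $\theta=1$. Since $\beta<1$, they show that $u\to1$, uniformly over the starting states and the delays bounded by $\bar\tau$. Also $v\to1$ uniformly.

Given $\delta_1>0$, there is therefore a uniform $T\ge\bar\tau$ such that the noiseless solution is within $\delta_1/2$ of $(1,1)$ on $[T-\bar\tau,T]$. On $[0,T]$ it stays in a uniform compact subset of $(0,\infty)^2$.

The noise adds the terms $M_i-\frac12[M_i]$ to the integral equations for $\ln u$ and $\ln v$, where

$$
M_1=\int\varepsilon(v-1)\,dw_1,\qquad M_2=\int\kappa\varepsilon^{-1}x\,dw_2.
$$

Stop at time $T$, or when either logarithm first differs by $1$ from its noiseless value. Until then $[M_i]\le A$, with a uniform $A$.

By Knight's theorem [16, Ch. V, §1], the orthogonal continuous martingales $M_i$ can be written as $B_i([M_i])$, with independent Brownian motions $B_i$ on an extended space. The event

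$$
\sup_{s\le A}|B_i(s)-s/2|\le\delta_2,\qquad i=1,2,
$$

has a positive probability depending only on $A$ and $\delta_2$. Take a small uniform $\delta_2$. On this event, Gronwall's inequality shows that no stopping occurs before $T$, and that the solution is within $\delta_1$ of $(1,1)$ on $[T-\bar\tau,T]$. For small $\delta_1$, Theorem 2(a) then gives convergence with conditional probability at least $1/2$.

*Step 4: conclusion.* Let $\Omega_0$ be the event that $(u,v)\to(1,1)$. Steps 2 and 3 give a uniform bound $\mathbb P(\Omega_0)\ge\delta_3>0$. Time shifts preserve (2), so the Markov property gives $\mathbb P(\Omega_0\mid\mathcal F_t)\ge\delta_3$ for all $t$. By Lévy's zero–one law, these conditional probabilities tend to $\mathbf 1_{\Omega_0}$. Hence $\mathbb P(\Omega_0)=1$.

(b) Now $\kappa^2H_{11}>2\alpha$. The set $W_h$ has density $2h$. By (13), the delay (12) with $h$ close to $1/2$ and $P$ large gives $\kappa^2\langle z^2\rangle>2\alpha$.

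Modify (18) by replacing $v$ with $\min(v,\varepsilon^p)$ in the first equation. For small $\varepsilon$, Lemma 1(ii) shows that every positive solution of the modified system satisfies, almost surely,

$$
\liminf_{T\to\infty}\frac{[M_2](T)}T\ge\kappa^2\big(\langle z^2\rangle^{1/2}-C\varepsilon\big)^2>2\alpha.
$$

We have $M_2=o([M_2])$ and

$$
\ln v(T)\le\ln v(0)+\alpha T+M_2(T)-\tfrac12[M_2](T).
$$

Thus $v\to0$ almost surely in the modified system.

For some integer $m$, the event that $v(t)<\varepsilon^p$ for all $t\ge mP$ therefore has positive probability. By the Markov property at $mP$ and periodicity, there is a positive initial function from which, with positive probability, $v$ stays below $\varepsilon^p$ and tends to zero. On that event the modified solution is the solution of (18). $\square$

**Remark 2.** Let $0\le d'<d<1$. Since $\Theta$ is strictly monotone, Theorem 3 gives a system (18) that is almost surely globally stable for all bounded delays with $\dot\tau\le d'$, but can lose a species under a delay with $\dot\tau\le d$. The dependence on the derivative bound is thus a property of the model throughout $[0,1)$.

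The case $\Lambda=1$ and general interaction matrices are not treated here. Nor do we determine the global threshold of (18) when $\varepsilon$ is not small.

## 3. Numerical examples

**Example 1.** Table 1 compares $\Theta(\beta,1-d)$ with the factor $1-\beta/\sqrt{1-d}$ given by the functional $V_1+V_2$ of [1]. Both bound $\sigma^2/(2a)$ for the linearized logistic equation. They also bound $\kappa^2/(4a\alpha)$ for global stability of (18), the former for small $\varepsilon$ and the latter for every $\varepsilon$.

*Table 1. Normalized noise thresholds.*

| $\beta$ | Method | $d=0$ | $d=0.2$ | $d=0.4$ | $d=0.6$ | $d=0.8$ |
|---|---|---|---|---|---|---|
| 0.5 | $\Theta$ | 0.866 | 0.850 | 0.831 | 0.809 | 0.783 |
| 0.5 | LMI | 0.500 | 0.441 | 0.355 | 0.209 | infeasible |
| 0.9 | $\Theta$ | 0.436 | 0.353 | 0.296 | 0.254 | 0.221 |
| 0.9 | LMI | 0.100 | infeasible | infeasible | infeasible | infeasible |

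Take $a=\alpha=1$, $b=0.9$, $\kappa^2=1.3$ and a small $\varepsilon$ in (18). This LMI is infeasible even for $d=0$. By Theorem 3, the equilibrium is almost surely globally asymptotically stable for all bounded delays with $\dot\tau\le0.2$. Under a suitable periodic delay with $\dot\tau\le0.4$, the second species can die out.

**Example 2.** Consider a predator–prey pair with delayed interactions and cross noise:

$$
\nu=(1\,2),\qquad a_1=a_2=a,\qquad b_1=-b_2=\beta a,\qquad d_1=d_2=d,\qquad
\sigma=\begin{bmatrix}0&s\\ s&0\end{bmatrix},
$$

where $0<\beta<1$. The product in (A1) is $-\beta^2$. By (8), both row sums of $\Sigma H$ equal $s^2/(2a\Theta(\beta,1-d))$. The threshold of Theorem 2 is therefore $s^2=2a\Theta(\beta,1-d)$. The same computation applies to cyclic competition of any odd number of identical species, when each row of $\sigma$ has a single nonzero entry of modulus $s$.
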